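# Power Optimization for $k$-Connectivity in Asymmetric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a directed graph with costs on the arcs, each node pays for its most expensive outgoing arc, and the sum of these payments is the power of the graph. We study the problem of finding a strongly $k$-node-connected spanning subgraph of minimum power, which is the fault-tolerant range assignment problem of wireless networks. Our main result concerns symmetric costs, where the two directions of a link cost the same but are activated separately. For such costs we give a 14-approximation algorithm whenever the number of nodes satisfies $n\ge 2^{19}k^7$. To our knowledge, all earlier ratios grow at least linearly with $k$. For symmetric costs and every $k$ we obtain the ratio $O(\log(2k)\log\frac{2n}{n-k})$.

Symmetry is essential. With arbitrary costs the problem has no $2^{\log^{1-\varepsilon}n}$-approximation for any fixed $\varepsilon>0$, even when $n\ge 2^{19}k^7$, unless NP has quasi-polynomial time algorithms. For arbitrary costs and every $k$ we give a randomized $O(\sqrt n\log n\log(2k))$-approximation algorithm.

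## 1. Introduction

A station of a wireless network is heard by all stations within its transmission range. Since ranges differ, the resulting network is directed. The range assignment problem asks for transmission powers of minimum sum under which this network is strongly connected [8, 14]. We study the version in which the network has to survive the failure of any $k-1$ stations.

Much more is known about the undirected model, where a link may be used only if both of its ends pay for it. Hajiaghayi, Kortsarz, Mirrokni and Nutov [12] showed that min-power $k$-connectivity in that model splits into a min-power degree problem and a min-cost connectivity problem. This replaced the ratio $O(k)$ by a polylogarithmic one for most $k$. The degree problem now has a 2-approximation algorithm, due to Belgi and Nutov [2]. The min-cost problem has a constant ratio for $n\ge k^4$, due to Cheriyan and Végh [9], and ratio $O(\log(2k)\log\frac{2n}{n-k})$ in general, due to Nutov [17].

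For the directed model, Hajiaghayi et al. proved that finding $k$ edge-disjoint paths is very hard to approximate, and offered this as evidence that directed min-power problems are hard. They did not treat the directed version of their main problem, $k$-node-connectivity.

With symmetric costs and $k=1$, this problem is APX-hard [10] and admits ratios 2 [8] and 1.85 [5]. Constant ratios are known for $k=2$ [6], and ratio $O(k)$ is known in the plane [7]. Requiring $k$ disjoint paths from every node to a single root is polynomially solvable, as shown by Lando and Nutov [16]. We know of no ratio sublinear in $k$ for general symmetric costs. For arbitrary costs we know of no ratio sublinear in $n$ that holds for all $k$.

We use the following notation. The input is a digraph $\mathcal G=(V,\mathcal E)$ on $n\ge k+1$ nodes, without loops or parallel arcs, with costs $c(e)\ge0$. Spanning subgraphs are identified with their arc sets. The *power* $p_G(v)$ of a node $v$ in $G$ is the largest cost of an arc of $G$ leaving $v$, or zero if there is none. The power of $G$ is $p(G)=\sum_v p_G(v)$. Clearly
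$$p(G\cup F)\le p(G)+c(F).$$
A digraph is *$k$-connected* if it is strongly connected after the deletion of any set of fewer than $k$ nodes. We write $F^{\rm rev}$ for the set of reversals of the arcs of $F$. The costs are *symmetric* if $uv\in\mathcal E$ implies $vu\in\mathcal E$ and $c(vu)=c(uv)$. No triangle inequality is assumed.

In the *Directed Min-Power $k$-Connected Spanning Subgraph* problem (DMP$k$-CSS) we seek a $k$-connected spanning subgraph of minimum power. We assume that $\mathcal G$ is $k$-connected, fix an optimal solution $G^*$, and put $\mathrm{opt}=p(G^*)$.

Even with symmetric costs, the directed and undirected optima can differ by a factor close to $k$. Take a zero-cost clique consisting of $k$ hubs and $m$ groups of $k$ nodes. For each group add one outer node, joined to its group at cost 1 and to the hubs at cost $k$. Giving power 1 to the outer nodes and power $k$ to the hubs yields a solution of power $m+k^2$. A solution using only two-way links has power at least $mk$. Hence an algorithm with ratio $o(k)$ must rely on one-way links. We prove:

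**Theorem 1.** *DMP$k$-CSS with symmetric costs admits a deterministic 14-approximation algorithm on instances with $n\ge2^{19}k^7$.*

Here $k$ is part of the input. For fixed $k$ the remaining instances have bounded size, so the ratio 14 is then achievable for all $n$. By the APX-hardness for $k=1$, a constant ratio is the best one can expect.

**Theorem 2.** *DMP$k$-CSS with symmetric costs admits a deterministic $O(\log(2k)\log\frac{2n}{n-k})$-approximation algorithm for all $k$.*

Thus, with symmetric costs, both kinds of guarantee quoted above for the undirected model hold in the directed model as well, although the constant ratio needs a larger $n$. Arbitrary costs behave very differently.

**Theorem 3.** *DMP$k$-CSS with arbitrary costs admits a randomized $O(\sqrt n\log n\log(2k))$-approximation algorithm for all $k$.*

**Theorem 4.** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, DMP$k$-CSS with arbitrary costs admits no $2^{\log^{1-\varepsilon}n}$-approximation algorithm for any fixed $\varepsilon>0$. This holds even if all costs are 0 or 1 and $n\ge2^{19}k^7$.*

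Table 1 collects the results. We do not obtain a constant ratio for symmetric costs when $k$ is large, and a gap remains between Theorems 3 and 4.

| Costs | Range | Approximation ratio | Hardness |
|---|---|---|---|
| symmetric | $n\ge2^{19}k^7$ | $14$ | APX-hard [10] |
| symmetric | all $k$ | $O(\log(2k)\log\frac{2n}{n-k})$ | APX-hard [10] |
| arbitrary | all $k$ | $O(\sqrt n\log n\log(2k))$, randomized | $2^{\log^{1-\varepsilon}n}$ |

**Table 1.** Bounds for DMP$k$-CSS. The last entry holds under the assumption of Theorem 4.

The proof of Theorem 1 starts by satisfying the degree requirements, as in [12]. What remains is a directed augmentation problem, to which the undirected uncrossing of [9] does not apply. We show that reversing a cheap set of arcs creates one of two structures. The first is a clique minor, which orients all small separations consistently. The second is a pair of node sets that no small separation can split simultaneously. In either case, at most four integral linear programs complete the solution.

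Section 2 contains two basic lemmas. Theorem 1 is proved in Section 3, Theorems 2 and 3 in Section 4, and Theorem 4 in Section 5.

## 2. Two basic lemmas

A *pair* $X=(T,H)$ consists of two disjoint subsets of $V$, its *tail* $T$ and its *head* $H$. Let $\Gamma(X)=V\setminus(T\cup H)$ and $\gamma(X)=|\Gamma(X)|$. An arc *covers* $X$ if it goes from $T$ to $H$. Let $d_F(X)$ be the number of arcs of $F$ that cover $X$. For $x\in\mathbb R^{\mathcal E}$, let $x(X)$ be the sum of $x$ over the arcs that cover $X$.

We say that $X$ is *violated in $G$* if $T,H\neq\emptyset$, $d_G(X)=0$ and $\gamma(X)<k$. Thus $G$ is $k$-connected exactly when it has no violated pair. By Menger's theorem,
$$\gamma(X)+d_{G^*}(X)\ge k\qquad\text{whenever }T,H\ne\emptyset. \tag{1}$$

For $X=(T,H)$ and $Y=(T',H')$ put
$$X\wedge Y=(T\cap T',H\cup H'),\qquad X\vee Y=(T\cup T',H\cap H').$$
Checking each node and each arc gives
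$$\gamma(X)+\gamma(Y)=\gamma(X\wedge Y)+\gamma(X\vee Y),\qquad d_F(X)+d_F(Y)\ge d_F(X\wedge Y)+d_F(X\vee Y). \tag{2}$$

A family $\mathcal F$ of pairs violated in $G$ is *closed* if it has two properties.

- (a) If $X,Y\in\mathcal F$ have intersecting tails, then each of $X\wedge Y$ and $X\vee Y$ either belongs to $\mathcal F$ or has $\gamma\ge k$.
- (b) If $(T,H)\in\mathcal F$, $u\in T$, and $(T-u,H)$ is violated in $G$, then $(T-u,H)\in\mathcal F$.

An arc set $F$ is a *cover* of $\mathcal F$ if $d_F(X)\ge k-\gamma(X)$ for all $X\in\mathcal F$.

We use Frank's theorem on positively intersecting supermodular biset functions. We state it for the function that equals $k-\gamma$ on $\mathcal F$ and zero elsewhere.

**Theorem 5 ([11]).** *If $\mathcal F$ satisfies (a), then every vertex of*
$$\{x\in[0,1]^{\mathcal E}: x(X)\ge k-\gamma(X)\text{ for all }X\in\mathcal F\} \tag{3}$$
*is integral.*

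The next lemma extends to closed families an argument that is known for connectivity to a root [16]. It does not require symmetric costs.

**Lemma 1.** *Let all outdegrees in $G$ be at least $k$, and let $\mathcal F$ be a closed family of pairs violated in $G$. Then $G^*$ contains a cover of $\mathcal F$. In an inclusion-minimal cover $F\subseteq G^*$, at most one arc leaves each node. In particular, $c(F)\le\mathrm{opt}$.*

*Proof.* By (1), $G^*$ is a cover. Let $F\subseteq G^*$ be a minimal cover and put $\varphi=\gamma+d_F$. Suppose that two arcs $e,e'\in F$ leave the same node $u$. By minimality, they cover pairs $X,Y\in\mathcal F$, respectively, with $\varphi(X)=\varphi(Y)=k$.

Both tails contain $u$. By (a), $\varphi(X\wedge Y)\ge k$ and $\varphi(X\vee Y)\ge k$, so (2) gives $\varphi(X\wedge Y)=k$. Write $X\wedge Y=(T,H)$. This pair is covered by both $e$ and $e'$. Hence it has $\gamma\le k-2$ and belongs to $\mathcal F$.

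The node $u$ has at least $k$ out-neighbors in $G$, none of them in $H$. Therefore $T\ne\{u\}$, and $(T-u,H)$ is violated in $G$. By (b) it belongs to $\mathcal F$. But $\varphi(T-u,H)\le k+1-2<k$, a contradiction. □

Two closed families are used throughout. For a node $z$, let $\mathcal F_z(G)$ consist of the violated pairs with $z\in H$. For a set $R$ of $k$ nodes, let $\mathcal F_R(G)$ consist of the violated pairs with $T\cap R=\emptyset$. The use of such root sets goes back to [13]. Both families are closed by (2). For $\mathcal F_R(G)$, note that a pair with $T\cap R=\emptyset$ and $\gamma<k$ automatically has a nonempty head.

For these families, the constraints of (3) can be separated by minimum cut computations. Give every node capacity 1, every arc of $G$ infinite capacity, and every other arc $e$ capacity $x_e$. For a node $s$ and a set $W$, a minimum cut computation then minimizes $\gamma(X)+x(X)$ subject to $d_G(X)=0$, $s\in T$, and either one of the conditions $W\subseteq H$ and $W\cap T=\emptyset$. The ellipsoid method, Theorem 5 and Lemma 1 therefore give a cover of cost at most $\mathrm{opt}$ in polynomial time.

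We turn to the degrees. Let $G_0$ consist of $k$ cheapest arcs leaving each node, and put
$$r(v)=p_{G_0}(v),\qquad \rho=\sum_{v\in V}r(v).$$
All outdegrees in $G^*$ are at least $k$, so $\rho\le\mathrm{opt}$.

A *fractional power assignment* gives each node $u$ a probability distribution on zero and the costs of the arcs leaving $u$. We write $x_u(t)$ for the probability of a value at least $t$. The *value* of the assignment is the sum of the means, $\sum_u\int_0^\infty x_u(t)\,dt$.

To *round at rate $\lambda\ge 1$*, choose powers $\pi(u)$ independently with $\Pr[\pi(u)\ge t]=\min\{1,\lambda x_u(t)\}$, and take all arcs $uv$ with $c(uv)\le\pi(u)$. The expected sum of the $\pi(u)$ is at most $\lambda$ times the value. Rounding of this kind, followed by a repair with cheap edges, is used for the undirected model by Belgi and Nutov [2, 3].

**Lemma 2.** *For symmetric costs, one can find in deterministic polynomial time a subgraph $G_1\supseteq G_0$ with $p(G_1)\le3.5\,\mathrm{opt}$ in which all indegrees and outdegrees are at least $k$.*

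*Proof.* By linear programming, find a fractional power assignment of minimum value subject to
$$\sum_{u:\,uv\in\mathcal E}x_u(c(uv))\ge k\qquad\text{for all }v\in V.$$
Its value is at most $\mathrm{opt}$. Round it at rate 2.

Fix $v$. The arcs $uv$ with $x_u(c(uv))\ge1/2$ are chosen with certainty. Let their number be $k-\delta$, and suppose that $\delta>0$. The number $Y$ of other chosen arcs entering $v$ is a sum of independent indicators. It has mean $\mu\ge2\delta$ and variance at most $\mu$. The inequality $(a+b)^2\ge4ab$ gives
$$\max\{\delta-Y,0\}\le\frac{(\mu-Y)^2}{4(\mu-\delta)}. \tag{4}$$
The right side has expectation at most $\mu/(4(\mu-\delta))\le1/2$.

By symmetry, at least $k$ arcs of cost at most $r(v)$ enter $v$. So each missing unit of indegree can be supplied at cost at most $r(v)$. The rounding and the repairs together have expected power at most $2\,\mathrm{opt}+\rho/2$. Adding $G_0$ costs at most $\rho$ more.

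The conditional expectations of the quadratic bounds (4) are easy to compute. Hence the powers can be fixed deterministically, one node at a time. □

## 3. Proof of Theorem 1

Throughout this section the costs are symmetric and $n\ge2^{19}k^7$, so that $\sqrt n\ge640k^{7/2}$.

Choose any set $R_0$ of $k$ nodes. Compute a cover $I$ of $\mathcal F_{R_0}(G_0)$ with $c(I)\le\mathrm{opt}$, and put $D=G_0\cup I$. For $S\subseteq V$, let $N(S)$ be the set of nodes outside $S$ that are entered by an arc of $D$ from $S$. Then
$$|N(S)|\ge k\qquad\text{for every nonempty }S\subseteq V\setminus R_0. \tag{5}$$
Otherwise $(S,V\setminus(S\cup N(S)))$ would be a member of $\mathcal F_{R_0}(G_0)$ that no arc of $I$ covers.

Let $B$ be the undirected graph underlying $D$. Making all edges of $B$ two-way could cost $k\cdot\mathrm{opt}$. We show that it is enough to do this for a cheap part of $B$.

A *$K_h$-model* in $B$ is a subgraph consisting of $h$ disjoint trees and one edge between every two of them. The node sets of the trees are its *branch sets*. We need the separator theorem of Alon, Seymour and Thomas.

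**Theorem 6 ([1]).** *Given an integer $h\ge1$ and an undirected graph on $m$ nodes, one can find in polynomial time either a $K_h$-model, or a partition $A,Z,A'$ of the nodes such that $|Z|\le h^{3/2}\sqrt m$, $|A|,|A'|\le2m/3$, and no edge joins $A$ to $A'$.*

**Lemma 3.** *One can find in polynomial time one of the following.*

- *(i) A $K_{2k-1}$-model in $B$ such that the arcs of $G_0$ lying on its edges have total cost at most $6\rho$.*
- *(ii) Two disjoint nonempty sets $P_1,P_2\subseteq V\setminus R_0$, with no edge of $B$ between them, such that $|P_i|\ge2k|N(P_i)|$ for $i=1,2$, and the arcs of $G_0$ with tail in $P_1\cup P_2$ have total cost at most $2\rho$.*

*Proof.* Obtain $U_0$ from $V$ by removing $R_0$ and all nodes with $r(v)>\rho/k^2$. At most $2k^2$ nodes are removed, so $|U_0|\ge0.9n$. Run the following algorithm with $h=2k-1$.

> **For** $j=0,1,2,\ldots$ **do:**
> - Apply Theorem 6 to $B[U_j]$. If it gives a model, return the model.
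> - Otherwise let $A_j,Z_j,A'_j$ be the partition. If $|U_j|\le n/k$, return $P_1=A_j$ and $P_2=A'_j$.
> - Otherwise let $U_{j+1}$ be whichever of $A_j,A'_j$ has the smaller average value of $r$.

Put $\sigma=(2k)^{3/2}$. If $|U_j|\ge n/(4k)$, then
$$\frac{|Z_j|}{|U_j|}\le\frac{\sigma}{\sqrt{|U_j|}}\le\frac{6k^2}{\sqrt n}<\frac1{12}.$$
So $A_j$ and $A'_j$ each have at least $|U_j|/4$ nodes. By induction, every set $U_j$ has at least $n/(4k)$ nodes. Also $|U_{j+1}|\le\frac23|U_j|$, so the algorithm stops.

*Claim: A returned model can be pruned to satisfy (i).*

*Proof.* For $k=1$, keep a single node. For $k\ge2$, repeatedly delete nodes of degree one in the model. This leaves a model $M$ of minimum degree at least two. Since $M$ consists of $h$ trees and $\binom h2$ further edges,
$$\sum_{v\in M}(\deg_M(v)-2)=2\left(\binom h2-h\right)\le4k^2.$$
An arc of $G_0$ with tail $v$ costs at most $r(v)$, and $r(v)\le\rho/k^2$ on $U_0$. The total cost in (i) is therefore at most
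$$\sum_{v\in M}\deg_M(v)\,r(v)\le2\rho+4k^2\cdot\frac{\rho}{k^2}=6\rho.\qquad\square$$

*Claim: Returned sets $P_1,P_2$ satisfy (ii).*

*Proof.* Let $m$ be the last index. We use $\sum_{j\ge0}(2/3)^{j/2}<5.5$, which gives
$$\sum_{j\le m}\frac{|Z_j|}{|U_j|}\le5.5\,\sigma\sqrt{\frac{4k}{n}}\le\frac{32k^2}{\sqrt n}\le\frac1{20}.$$
Passing from $U_j$ to $U_{j+1}$ multiplies the average of $r$ by at most $(1-|Z_j|/|U_j|)^{-1}$. Hence its average on $U_m$ is at most $\frac{20}{19}\cdot\frac{\rho}{0.9n}\le\frac{2\rho}n$. Since $|U_m|\le n/k$ and each node is the tail of $k$ arcs of $G_0$, the cost bound follows.

Every node of $N(P_i)$ lies in $V\setminus U_0$ or in some $Z_j$. Thus
$$|N(P_i)|\le2k^2+5.5\,\sigma\sqrt n\le20k^{3/2}\sqrt n.$$
On the other hand,
$$|P_i|\ge\frac{n}{16k}\ge40k^{5/2}\sqrt n\ge2k|N(P_i)|.\qquad\square$$

This proves Lemma 3. □

In case (ii) we shrink each $P_i$ to a set that is hard to split. For $S\subseteq V$, let $J(S)$ be the undirected graph on $S\cup N(S)$ underlying the arcs of $D$ with tail in $S$. Call $S$ *robust* if every node set $\Gamma$ that separates two nodes of $S\setminus\Gamma$ in $J(S)$ satisfies
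$$2|\Gamma\cap S|+|\Gamma\cap N(S)|\ge k. \tag{6}$$

**Lemma 4.** *Let $P\subseteq V\setminus R_0$ be nonempty with $|P|\ge2k|N(P)|$. Then one can find in polynomial time a robust set $S\subseteq P$ with $|S|\ge k$.*

*Proof.* For nonempty $S\subseteq P$ put $e(S)=|N(S)|-k+1$. By (5), $e(S)\ge1$. Start with $S=P$ and maintain the inequality
$$|S|+k\ge2k\,e(S). \tag{7}$$
It holds initially, and it implies $|S|\ge k$.

Minimum node cut computations, with weight 2 on $S$ and weight 1 on $N(S)$, either certify that $S$ is robust or give a separating set $\Gamma$ for which (6) fails. In the latter case, partition the nodes of $J(S)-\Gamma$ into two nonadjacent sets $W_1,W_2$ that both meet $S$. Put $S_i=S\cap W_i$. Then
$$N(S_i)\subseteq(\Gamma\cap S)\cup\big(N(S)\cap(W_i\cup\Gamma)\big).$$
Adding the two bounds gives
$$|N(S_1)|+|N(S_2)|\le|N(S)|+2|\Gamma\cap S|+|\Gamma\cap N(S)|\le|N(S)|+k-1.$$
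In other words, $e(S_1)+e(S_2)\le e(S)$. Since $|\Gamma\cap S|<k$, we get
$$(|S_1|+k)+(|S_2|+k)\ge|S|+k\ge2k\big(e(S_1)+e(S_2)\big).$$
So one of $S_1,S_2$ satisfies (7), and we replace $S$ by it. The set shrinks at every step, so there are fewer than $n$ steps. □

**Proof of Theorem 1.** Let $G_1$ be as in Lemma 2 and put $G_2=G_1\cup I\cup I^{\rm rev}$. Then $p(G_2)\le5.5\,\mathrm{opt}$. For every $G\supseteq G_2$, both $G$ and $G^{\rm rev}$ are subgraphs of $\mathcal G$ with all outdegrees at least $k$, so Lemma 1 applies to both. A pair $(T,H)$ is violated in $G$ exactly when $(H,T)$ is violated in $G^{\rm rev}$. Now apply Lemma 3.

*Case (i).* Obtain $G$ from $G_2$ by making all edges of the model two-way. This costs at most $6\rho$.

Let $X=(T,H)$ be violated in $G$. No edge of the model joins $T$ to $H$. Hence each branch set that avoids $\Gamma(X)$ lies inside $T$ or inside $H$. Such branch sets exist, and since they are pairwise adjacent, they all lie on the same side.

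Let $\mathcal F$ consist of the violated pairs of $G$ whose head contains a branch set. We check that $\mathcal F$ is closed. If $X,Y\in\mathcal F$, then $|\Gamma(X)\cup\Gamma(Y)|\le2k-2$, so one of the $2k-1$ branch sets avoids this union. By the previous paragraph it lies in both heads, and hence in the heads of $X\wedge Y$ and $X\vee Y$. Together with (2), this proves (a). Property (b) is immediate.

The constraints of (3) for $\mathcal F$ can be separated as in Section 2, by trying each branch set as $W$. So we can compute a cover $F$ of $\mathcal F$ of cost at most $\mathrm{opt}$. In the same way we compute a cover $F'$ of the corresponding family of $G^{\rm rev}$.

Every violated pair of $G$ has a branch set in its head or in its tail. It is therefore covered by an arc of $F$ or of $(F')^{\rm rev}$. Thus $G\cup F\cup(F')^{\rm rev}$ is $k$-connected. Its power is at most $(5.5+6+2)\,\mathrm{opt}\le14\,\mathrm{opt}$.

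*Case (ii).* Obtain $G$ from $G_2$ by adding the reversals of all arcs of $G_0$ with tail in $P_1\cup P_2$. This costs at most $2\rho$. By Lemma 4, find robust sets $S_i\subseteq P_i$ with $|S_i|\ge k$, and choose $R_i\subseteq S_i$ with $|R_i|=k$. All edges of $J(S_1)$ and $J(S_2)$ are two-way in $G$.

*Claim: For every pair $(T,H)$ violated in $G$, one of the four sets $T\cap R_1$, $H\cap R_1$, $T\cap R_2$, $H\cap R_2$ is empty.*

*Proof.* Suppose not, and let $\Gamma=V\setminus(T\cup H)$. No edge of $J(S_i)$ joins $T$ to $H$, so $\Gamma$ separates two nodes of $S_i\setminus\Gamma$ in $J(S_i)$. Put $a_i=|\Gamma\cap S_i|$ and $b_i=|\Gamma\cap N(S_i)|$. Robustness gives $2a_i+b_i\ge k$ for $i=1,2$.

The sets $S_1,S_2$ are disjoint and nonadjacent in $B$, so each $N(S_i)$ avoids both of them. Therefore
$$|\Gamma|\ge a_1+a_2+\max\{b_1,b_2\}\ge\frac{(2a_1+b_1)+(2a_2+b_2)}2\ge k,$$
a contradiction. □

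For $i=1,2$, compute a cover $F_i$ of $\mathcal F_{R_i}(G)$ and a cover $F'_i$ of $\mathcal F_{R_i}(G^{\rm rev})$, each of cost at most $\mathrm{opt}$. By the claim,
$$G\cup F_1\cup F_2\cup(F'_1\cup F'_2)^{\rm rev}$$
has no violated pair. Its power is at most $(5.5+2+4)\,\mathrm{opt}\le14\,\mathrm{opt}$. □

## 4. Proof of Theorems 2 and 3

Both algorithms raise the connectivity one unit at a time, with the scaling analysis that is standard for min-cost problems [17, 18]. In phase $\ell=0,\ldots,k-1$ the current graph $G$ is $\ell$-connected. A pair is *tight* if it is violated in $G$ and has $\gamma=\ell$. Adding one covering arc for every tight pair makes $G$ $(\ell+1)$-connected. We write $\Delta=k-\ell$.

A *fractional cover* of a family of tight pairs is a vector $y\ge0$ on the arcs with $y(X)\ge1$ for all its members $X$. We use the following theorem of Nutov.

**Theorem 7 ([17]).** *Let $G$ be an $\ell$-connected spanning subgraph of an $(\ell+1)$-connected digraph with arc costs. Let $\tau$ be the minimum cost of a fractional cover of the tight pairs of $G$. One can find in polynomial time an arc set of cost $O(\log\frac{2n}{n-\ell})\cdot\tau$ whose addition makes $G$ $(\ell+1)$-connected.*

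**Proof of Theorem 2.** Start with the graph $G_1$ of Lemma 2 and apply Theorem 7 in every phase. It suffices to show that $\tau\le2\,\mathrm{opt}/\Delta$, since $\sum_{\Delta=1}^k1/\Delta=O(\log(2k))$.

For each node $z$, let $I_z\subseteq G^*$ be a minimal cover of $\mathcal F_z(G_1)$. By Lemma 1, a node $u$ is the tail of at most one arc of $I_z$, and this arc costs at most $p_{G^*}(u)$. By minimality, the arc covers a member of $\mathcal F_z(G_1)$. Hence $z$ is not an out-neighbor of $u$ in $G_1$. For a given $u$ there are at most $n-k$ such nodes $z$, so
$$\sum_zc(I_z)\le(n-k)\,\mathrm{opt}.$$
Applying the same argument to $G_1^{\rm rev}$ and reversing the covers gives arc sets $O_z$ with the same bound on their total cost.

A tight pair $(T,H)$ of the current graph is violated in $G_1$. It is covered by at least $\Delta$ arcs of $I_z$ for every $z\in H$, and by at least $\Delta$ arcs of $O_z$ for every $z\in T$. Since $|T|+|H|=n-\ell$, the sum of the incidence vectors of all the sets $I_z$ and $O_z$, divided by $\Delta(n-\ell)$, is a fractional cover. Its cost is at most $2\,\mathrm{opt}/\Delta$. □

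For arbitrary costs, we handle pairs with small heads by rounding and pairs with large heads by sampling roots. This division follows the directed spanner algorithm of Berman et al. [4]. Let $c(u,H)$ be the least cost of an arc from $u$ to $H$. If there is no such arc, put $c(u,H)=\infty$, with $x_u(\infty)=0$.

**Proof of Theorem 3.** We may assume $n\ge8$. Start with $G=G_0$. Each phase has two steps.

*Step 1.* Find a fractional power assignment of minimum value subject to
$$\sum_{u\in T}x_u(c(u,H))\ge1\qquad\text{for all tight pairs }(T,H). \tag{8}$$
Round it at rate $\lambda=(\sqrt n+2)\ln n$ and add the chosen arcs to $G$.

*Step 2.* Choose $\lceil4\sqrt n\ln n\rceil$ nodes independently and uniformly. For each chosen node $z$, add a cheapest arc set that covers all pairs that are tight after Step 1 and have $z$ in their head.

*Claim: The program in Step 1 has value at most $\mathrm{opt}/\Delta$ and can be solved in polynomial time.*

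*Proof.* Let $(T,H)$ be tight. All outdegrees in $G$ are at least $k$, so $|T|>\Delta$. Let $Y$ be the set of tails of the arcs of $G^*$ from $T$ to $H$. If $|Y|<\Delta$, then $(T\setminus Y,H)$ is violated in $G^*$, which is impossible. Hence (8) holds if every node $u$ takes power $p_{G^*}(u)$ with probability $1/\Delta$ and zero otherwise.

To separate (8), split every node $u$ into $u^-$ and $u^+$, joined by an arc of capacity 1. Each arc $uv$ of $G$ becomes an arc $u^+v^-$ of infinite capacity. Let $c_1<c_2<\cdots$ be the costs of the arcs leaving $u$ in $\mathcal G$. Add a path $u^+,u_1,u_2,\ldots$ whose $i$th arc has capacity $x_u(c_i)$. Add an arc $u_iv^-$ of infinite capacity whenever $c(uv)=c_i$.

The minimum $s^+t^-$-cut equals the minimum of $\gamma(T,H)+\sum_{u\in T}x_u(c(u,H))$ over all pairs with $s\in T$, $t\in H$ and $d_G(T,H)=0$. All these pairs have $\gamma\ge\ell$. So (8) holds exactly when all these cuts have capacity at least $\ell+1$. □

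*Claim: Each arc set in Step 2 costs at most $\mathrm{opt}/\Delta$ and can be found in polynomial time.*

*Proof.* By Lemma 1, $\mathcal F_z(G)$ has a cover of cost at most $\mathrm{opt}$. Dividing its incidence vector by $\Delta$ gives a fractional cover of the tight pairs with $z\in H$. These pairs form the family $\mathcal F_z(G)$ defined with $\ell+1$ in place of $k$. The claim follows from Theorem 5 and the separation procedure of Section 2. □

*Claim: A phase covers all tight pairs with probability at least $1-2/n^2$.*

*Proof.* A tight pair is determined by its head, since $\Gamma$ must be the set of in-neighbors of the head. So at most $n^{\sqrt n}$ tight pairs have $|H|\le\sqrt n$. By (8), each of them survives Step 1 with probability at most $e^{-\lambda}$. With probability at least $1-1/n^2$, none survives. Assume this is so.

Fix nodes $s,t$, and consider the surviving tight pairs with $s\in T$ and $t\in H$, if there are any. By (2) and $\ell$-connectivity, they are closed under $\vee$. The intersection $H_{st}$ of their heads is thus the head of a surviving tight pair, and $|H_{st}|>\sqrt n$.

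With probability at least $1-1/n^2$, the nodes chosen in Step 2 meet all of the at most $n^2$ sets $H_{st}$. Then every surviving tight pair is covered. □

The expected increase of the power in a phase is $O(\sqrt n\log n)\cdot\mathrm{opt}/\Delta$. We stop if a phase fails, which happens with total probability at most $2/n\le1/4$. By Markov's inequality, with probability at least $1/2$ we obtain a $k$-connected subgraph of power $O(\sqrt n\log n\log(2k))\cdot\mathrm{opt}$. Independent repetitions amplify this probability. □

## 5. Proof of Theorem 4

We reduce from the minimization counterpart of the MaxRep problem used in [12].

**The MinRep Problem:**

*Instance:* A bipartite graph with sides $A$ and $B$, partitioned into groups $A_i$ and $B_j$. Two groups $A_i,B_j$ joined by at least one edge form a *superedge*.

*Objective:* Find a smallest set $L\subseteq A\cup B$ that covers all superedges. Here $L$ covers $(A_i,B_j)$ if some edge joins $L\cap A_i$ to $L\cap B_j$.

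**Theorem 8 ([15]).** *Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\operatorname{polylog}n})$, MinRep on $N$ nodes admits no $2^{\log^{1-\varepsilon}N}$-approximation algorithm for any fixed $\varepsilon>0$.*

**The reduction.** After adding isolated nodes, we may assume that all groups $A_i$ have the same size. Call this size $k-1$.

The *core* $Q$ consists of $A\cup B$ and $2^{19}k^7$ further nodes. For each superedge $f=(A_i,B_j)$, create a *gadget* of $k$ new nodes,
$$C_f=\{t_f\}\cup\{v_{f,a}:a\in A_i\}.$$

The following arcs have cost 0:

- all arcs inside $Q$ and all arcs inside each gadget;
- all arcs from the gadgets to $Q$;
- the arc from $a$ to $v_{f,a}$, for every $f=(A_i,B_j)$ and $a\in A_i$.

The following arcs have cost 1, for every $f=(A_i,B_j)$:

- the arc from $a$ to $t_f$, for every $a\in A_i$;
- the arc from $b$ to $v_{f,a}$, for every edge $ab$ with $a\in A_i$ and $b\in B_j$.

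For $L\subseteq A\cup B$, let $G_L$ consist of all arcs of cost 0 and all arcs with tail in $L$. Then $p(G_L)\le|L|$. Conversely, every subgraph of power $p$ is contained in some $G_L$ with $|L|=p$.

**Lemma 5.** *$G_L$ is $k$-connected if and only if $L$ covers all superedges.*

*Proof.* Suppose that $L$ does not cover $f=(A_i,B_j)$. Let
$$H=\{t_f\}\cup\{v_{f,a}:a\in A_i\cap L\}.$$
No arc of $G_L$ goes from $B$ to $H$. So the in-neighbors of $H$ are the nodes $a\in A_i\cap L$ and the nodes $v_{f,a}$ with $a\in A_i\setminus L$. These $k-1$ nodes separate $H$ from the rest of the core.

Now suppose that $L$ covers all superedges, and delete fewer than $k$ nodes. The remainders of the core and of each gadget are nonempty and strongly connected, and every gadget still reaches the core.

Let $f=(A_i,B_j)$ be covered by the edge $ab$. Consider the arc from $a$ to $t_f$, the arc from $b$ to $v_{f,a}$, and the arcs from $a'$ to $v_{f,a'}$ for $a'\in A_i-a$. These are $k$ node-disjoint arcs of $G_L$ from $Q$ to $C_f$. One of them survives, so the core still reaches every gadget. □

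By Lemma 5, the two instances have the same optimum, and a solution of power $p$ gives a MinRep solution of size $p$. The constructed graph has $n=N^{O(1)}$ nodes, and $n\ge2^{19}k^7$. For large $N$ we have $2^{\log^{1-\varepsilon}n}\le2^{\log^{1-\varepsilon/2}N}$, so Theorem 4 follows from Theorem 8. □
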